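# Decidability and Undecidability of Expected Sensitivity for Non-expansive Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fu, Chatterjee, Deng and Xu gave a sound martingale rule for the expected sensitivity of probabilistic loops whose number of iterations is random and input-dependent. Their main rule applies to non-expansive loops with bounded update, provided a suitable ranking supermartingale can be found. We give a necessary and sufficient condition for this class and study when it can be decided. We count the number of iterations among the outputs, and we consider either all inputs or the inputs satisfying a convex guard. Call a loop *trap-free* if it has a uniform chance of stopping soon whenever it is near its exit set.

Under any smooth norm, a trap-free loop is sensitive exactly when, far from the exit set, the *mean* of its body reduces the distance to that set by a fixed amount. The reciprocal of the best such amount is the optimal sensitivity coefficient of the iteration count. Hence sensitivity of trap-free semialgebraic loops is decidable under every $\ell_p$ norm with rational $1<p<\infty$. The same problem is undecidable under the $\ell_1$ norm and the max norm. Without trap-freeness it is undecidable under every $\ell_p$ norm, even for affine loops. For sensitive piecewise-affine loops with finite distributions, the optimal coefficient under the max norm is nevertheless computable to any precision.

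## 1 Introduction

*Sensitivity of programs.* A sensitivity property bounds the distance between two outputs of a program in terms of the distance between the inputs. For a probabilistic program one compares expected outputs. Algorithmic stability in machine learning is a property of this kind [12].

*Random termination times.* If a loop runs for a fixed number of iterations, two executions can be compared step by step [3, 13]. If the guard depends on the data, one execution may stop while the other continues. Sensitivity then depends on how the body interacts with the guard over an unbounded time.

*Previous results.* Wang, Fu, Chatterjee, Deng and Xu [20] treated this situation with ranking supermartingales (RSMs). They proved that a non-expansive loop with bounded update is sensitive if it has a Lipschitz RSM, and they synthesized linear RSMs for affine loops. Their condition is only sufficient, and the synthesis fails on some very simple sensitive loops (Example 4.1). They name more complex RSMs and tight sensitivity bounds as open directions. Later relational calculi [1, 2] handle unbounded loops but rely on supplied invariants. To our knowledge, neither a decision procedure nor an undecidability result was known for this class.

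*Our contributions.* We consider non-expansive loops with bounded update, with the iteration count as an output, over all inputs or over a convex guard.

1. **One certificate suffices.** Under a smooth norm, a trap-free loop is sensitive if and only if the distance to the exit set decreases uniformly under the mean update far from that set. This also gives the exact optimal coefficient for the iteration count (Theorem 5.6). A multi-step version holds under every norm (Theorem 5.5).
2. **Decidability.** Sensitivity of trap-free semialgebraic loops is decidable under $\ell_p$ for rational $1<p<\infty$. Bodies and guards may be nonlinear, with any number of variables (Theorem 6.1).
3. **Undecidability.** The problem is undecidable for trap-free loops under $\ell_1$ and $\ell_\infty$. If traps are allowed, it is undecidable under every $\ell_p$ for the affine loops that the algorithm of [20] takes as input (Theorem 7.1).
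4. **Approximation.** Under the max norm, the optimal coefficient of a sensitive piecewise-affine loop with finite distributions is computable to any precision (Theorem 7.2).

*Technical contribution.* Seen from far away, a smooth norm looks like a linear function. We use this to bound one expected step at a distant state by every expected step of a run near the exit set. A property of unboundedly long runs thereby becomes a first-order property of one iteration. For $\ell_1$ and $\ell_\infty$, the corners of the unit ball let a bounded subsystem steer the remaining variables, and that subsystem can simulate a probabilistic automaton. The approximation result rests on a law of large numbers, with a computable rate, for random non-expansive piecewise-affine maps with bounded update.

*Limitation.* Counting iterations strengthens the property of [20] in general. For trap-free loops it changes nothing when some linear function of the variables has uniformly positive drift, as in all twenty benchmarks of [20] (Remark 1). Trap-freeness is a promise, which holds automatically for two broad classes (Proposition 6.2). We optimize the multiplicative coefficient of the iteration count, not the additive constant. We do not treat general expansive loops.

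## 2 Probabilistic Programs

**Simple while loops.** We consider a loop $Q=$ **while** $\Phi$ **do** $P$ **od** over $k$ real variables, where $P$ contains no loop. Let $G\subseteq\mathbb R^k$ be the nonempty Borel set of valuations satisfying $\Phi$. The random choices of one iteration form a sample $\omega$, which ranges over the support $\Omega$ of a fixed distribution. The body is described by a Borel *update function* $F(x,\omega)$.

*Runs.* Given independent samples $\omega_0,\omega_1,\dots$, the run from $x$ starts at $X_0=x$. It satisfies $X_{n+1}=F(X_n,\omega_n)$ if $X_n\in G$, and $X_{n+1}=X_n$ otherwise. Let $T$ be the first $n$ with $X_n\notin G$, and put $t(x)=\mathbb E_xT$. Two runs are *coupled* if they use the same samples. We then write $Y_n$ and $T'$ for the second run and its termination time.

*Standing assumptions.* Fix a norm $\|\cdot\|$ on $\mathbb R^k$. As in [20], we assume for all $x,y\in G$ and $\omega\in\Omega$:

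- **(B1)** Non-expansiveness: $\|F(x,\omega)-F(y,\omega)\|\le\|x-y\|$.
- **(B2)** Bounded update: $\|F(x,\omega)-x\|\le d$, for a constant $d$.

The *mean update* is $\bar F(x)=\mathbb E F(x,\omega)$, and the *drift* is $b(x)=\bar F(x)-x$. The map $\bar F$ is also non-expansive on $G$.

*Exit sets.* Let $\mathrm{Out}=\{F(x,\omega):x\in G,\ \omega\in\Omega\}\setminus G$. We assume this set is nonempty, since otherwise no run from $G$ stops. We treat two settings together.

- In the *global setting*, the guard is arbitrary and $E=\mathbb R^k\setminus G$.
- In the *guard setting*, $G$ is convex and $E=\mathrm{Out}$.

We call $E$ the *exit set* and put
$$U=G\cup E,\qquad D(x)=\inf_{e\in E}\|x-e\|.$$
Runs from $U$ stay in $U$. By (B2) they satisfy $D(X_n)\le d\,(T-n)_+$.

We often use the basic RSM bound. If a nonnegative process starts at $a$ and decreases by at least $\varepsilon$ per step in conditional expectation until a stopping time $\sigma$, then $\mathbb E\sigma\le a/\varepsilon$.

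## 3 Expected Sensitivity and Traps

**Definition 3.1 (Sensitivity).** The loop is *sensitive over* a set $W$ if $t$ is finite on $W$ and there are $A,B\ge0$ such that, for all $x,y\in W$,
$$|t(x)-t(y)|\le A\|x-y\|+B\quad\text{and}\quad\|\mathbb E_xX_T-\mathbb E_yX_T\|\le A\|x-y\|+B.$$
It is *linear-sensitive* if one can take $B=0$. The *optimal coefficient* $A^*$ is the infimum of those $A$ for which the first inequality holds on $U$ with some $B$.

This is the expected affine-sensitivity of [20, Definition 3.1], with threshold $\theta=\infty$, for the loop equipped with an iteration counter.

**Definition 3.2 (Trap-freeness).** The loop is *trap-free* if for every $R$ there are $N$ and $q>0$ such that $\mathbb P_x(T\le N)\ge q$ for all $x\in G$ with $D(x)\le R$.

Informally, a run near the exit set can always leave. This does not imply termination: a biased random walk drifting away from the exit is trap-free.

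Neither sensitivity nor trap-freeness depends on the norm. The norm determines the value of $A^*$ and which loops satisfy (B1).

## 4 Motivating Examples

**Example 4.1 (Two budgets).** Let $r_1,r_2$ be independent and uniform on $[0,1]$, and consider
$$\textbf{while } x\ge0\wedge y\ge0\ \textbf{do}\ (x,y):=(x-r_1,\ y-r_2)\ \textbf{od}.$$
An RSM in the sense of [20] must be bounded on $\mathrm{Out}$. No non-constant linear function is, so linear synthesis fails. Theorem 5.6 shows that the loop is sensitive, with $A^*=2$ in the Euclidean norm. If $r_2$ is instead uniform on $[-1,1]$, the expected termination time stays finite, but the theorem refutes sensitivity.

**Example 4.2 (Nonlinear guards).** Let the body be $(x,y):=(x+r_1,\ y+r_2-\frac12)$, with $r_1,r_2$ independent and uniform on $[-1,1]$. With guard $y\ge\sqrt{1+x^2}$, the loop is sensitive and $A^*=2\sqrt2$ in the Euclidean norm. With guard $y\ge x^2$, it is not sensitive, because the boundary becomes parallel to the drift. In both cases $y$ proves finite expected termination time.

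All four loops are trap-free by Proposition 6.2.

## 5 Characterizing Expected Sensitivity of Non-expansive Simple Loops

### 5.1 From Sensitivity to Running Time

Put $c=d+1$. The first lemma finds a state of the guard at a prescribed position between a given state and the exit set.

**Lemma 5.1.** Let $x\in G$, let $e$ be a nearest point to $x$ in the closure of $E$, and let $0<\rho\le D(x)$. Then some $y\in G$ satisfies
$$\|y-e\|\le\rho+c\quad\text{and}\quad\|x-y\|\le D(x)-\rho+c.$$

*Proof.* In the global setting, take $y$ on the segment $[e,x]$ at distance $\rho$ from $e$. Then $D(y)\ge\rho>0$, so $y\in G$.

In the guard setting, take a point of $\mathrm{Out}$ within distance $1$ of $e$, and a predecessor $x'\in G$ of that point. Then $\|x'-e\|\le c$. Take $y$ on the segment $[x',x]\subseteq G$ at distance $\min(\rho,\|x-x'\|)$ from $x'$. ∎

**Proposition 5.2.** The following are equivalent.

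- (a) The loop is sensitive over $U$.
- (b) The loop is trap-free and sensitive over $G$.
- (c) There are $A,B\ge0$ with $t(x)\le A\,D(x)+B$ for all $x\in G$.

In that case $A^*$ is the infimum of the $A$ in (c), and coupled runs from $x,y\in U$ satisfy
$$\mathbb E|T-T'|\le A\|x-y\|+B,\qquad\mathbb E\|X_T-Y_{T'}\|\le\|x-y\|+d\,\mathbb E|T-T'|.\tag{1}$$

*Proof.* For (a)⇒(c), compare $x$ with points of $E$, where $t$ vanishes. The constants are unchanged.

Assume (c). We follow the comparison argument of [20]. At time $\tau=\min(T,T')$ we have $\|X_\tau-Y_\tau\|\le\|x-y\|$ by (B1). One run is in $E$, so the other has $D\le\|x-y\|$. Its expected remaining time is therefore at most $A\|x-y\|+B$. Together with (B2), this gives (1), and hence (a) and the formula for $A^*$. Markov's inequality gives trap-freeness, so (b) holds too.

Assume (b), and take $N,q$ from Definition 3.2 for $R=1+c$. If $x\in G$ and $D(x)\le R$, then
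$$t(x)\le N+\mathbb E_x[t(X_N);T>N]\le N+(1-q)\big(t(x)+AdN+B\big).$$
Thus $t(x)\le B_1:=(N+AdN+B)/q$. If $D(x)>R$, Lemma 5.1 with $\rho=1$ gives $y\in G$ with $D(y)\le R$. Then $t(x)\le B_1+A(D(x)+c)+B$, which proves (c). ∎

For trap-free loops we may therefore say *sensitive* without naming $G$ or $U$. By (1), closeness of expectations already implies closeness under a coupling, the notion studied in [3].

*Remark 1 (The counter).* Suppose that $t$ is finite and that $a\cdot b(x)\ge\varepsilon>0$ on $G$ for some vector $a$. Then
$$w(x):=a\cdot(\mathbb E_xX_T-x)=\mathbb E_x\sum_{n<T}a\cdot b(X_n)\ge\varepsilon\,t(x).$$
Suppose also that the loop is trap-free and that the second inequality of Definition 3.1 holds on $G$. The proof of (b)⇒(c) then applies to $w$ in place of $t$, with the term $N$ multiplied by a constant. So (c) holds, and the counter adds nothing. Any linear RSM supplies such a vector $a$.

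*Remark 2 (Loops certified by [20]).* An RSM $\eta$ as in [20, Section 5.1] is Lipschitz, is nonpositive on $\mathrm{Out}$, and bounds $t$ by an increasing affine function of $\eta$. It therefore implies (c) in the guard setting. So every loop with a convex guard that their rule certifies is trap-free and sensitive in our sense.

For linear sensitivity, [20] adds a hypothesis that implies the following, for some constant $L$.

- **(B4)** $\ \mathbb P(F(x,\omega)\in G,\ F(y,\omega)\notin G)\le L\|x-y\|$ for all $x,y\in G$.

**Corollary 5.3.** A trap-free loop satisfying (B4) is sensitive if and only if it is linear-sensitive over $G$.

*Proof.* Assume (c) and put $B_2=Ac+B$. By (1) it suffices to treat $\delta=\|x-y\|\le1$. Suppose both coupled runs are in $G$ at time $n$. Exactly one of them can stop at time $n+1$ only if $D(X_n)\le c$, and this has conditional probability at most $2L\delta$.

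After the first time with $D(X_n)\le c$, the expected remaining time of the first run is at most $B_2$. So the runs stop at different times with probability at most $2L\delta B_2$. In that event the survivor needs at most $B_2$ further steps in expectation. Hence $\mathbb E|T-T'|\le2LB_2^2\delta$, and the second inequality of (1) finishes the proof. The converse is immediate. ∎

We also need uniform control of the tail of $T$.

**Lemma 5.4.** Assume (c). For every $R$ there is $M\ge1$ such that $\mathbb E_y(T-M)_+\le1$ for all $y\in G$ with $D(y)\le R$.

*Proof.* Put $s_n=\mathbb E_y(T-n)_+$ and $C=A(R+d)+B+1$. Then $s_0\le C$ and
$$s_n=\mathbb E_y[t(X_n);T>n]\le C(n+1)\,\mathbb P_y(T>n)=C(n+1)(s_n-s_{n+1}).$$
Hence $s_n\le C\prod_{i=1}^n(1-\frac1{Ci})$, which tends to $0$. ∎

### 5.2 Arbitrary Norms

Limits as $D(x)\to\infty$ are taken over $x\in G$. If $D$ is bounded on $G$, every such lower limit is $+\infty$, and we read $1/\infty$ as $0$. Define
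$$\varepsilon_N=\liminf_{D(x)\to\infty}\frac{D(x)-\mathbb E_xD(X_N)}{N},\qquad\varepsilon^*=\sup_{N\ge1}\varepsilon_N.$$

**Theorem 5.5.** Under any norm, a loop satisfying (B1) and (B2) is sensitive over $U$ if and only if it is trap-free and $\varepsilon^*>0$. In that case $A^*=1/\varepsilon^*$.

*Proof. Sufficiency.* Let $0<\varepsilon<\varepsilon_N$. Choose $R\ge0$ so that $\mathbb E_xD(X_N)\le D(x)-N\varepsilon$ whenever $x\in G$ and $D(x)>R$. By the RSM bound, the expected wait for a multiple of $N$ at which $D\le R$ is at most $D(x)/\varepsilon$.

Take $N',q$ from Definition 3.2 for this $R$. From a state with $D\le R$, let a *round* consist of $N'$ steps followed by such a wait. Its expected length is at most $N'+(R+dN')/\varepsilon$. The loop stops during each round with conditional probability at least $q$. Therefore
$$t(x)\le\frac{D(x)}\varepsilon+\frac{N'+(R+dN')/\varepsilon}{q}.$$
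By Proposition 5.2 the loop is sensitive and $A^*\le1/\varepsilon^*$.

*Necessity.* Trap-freeness follows from Proposition 5.2. We may assume that $D$ is unbounded on $G$. Let (c) hold with $A>0$, and fix $0<\varepsilon<1/A$. Choose $\rho$ so large that
$$\varepsilon\big(A(\rho+c)+B\big)\le\rho-c-d,$$
and take $M$ from Lemma 5.4 for $R=\rho+c$.

Given $x$ with $D(x)>\rho+dM$, take $y$ from Lemma 5.1 and couple the two runs. Let $\tau=\min(T',M)$, so that $1\le\tau\le M$. The run from $x$ does not stop by time $\tau$. We have $\mathbb E\tau\le A(\rho+c)+B$ and
$$\mathbb ED(X_\tau)\le\|x-y\|+\mathbb ED(Y_\tau)\le D(x)-\rho+c+d.$$
Thus $\mathbb E[D(X_\tau)+\varepsilon\tau]\le D(x)$.

Put $g_n(x)=\mathbb E_xD(X_n)-D(x)+\varepsilon n$ and $a_n=\limsup_{D(x)\to\infty}g_n(x)$. For $n\ge M$, the strong Markov property and the last inequality give $g_n(x)\le\mathbb E\,g_{n-\tau}(X_\tau)$. Since $D(X_\tau)\ge D(x)-dM$, it follows that $a_n\le\max_{1\le i\le M}a_{n-i}$. So $a_n=n(\varepsilon-\varepsilon_n)$ is bounded above, and $\varepsilon^*\ge\varepsilon$. Hence $\varepsilon^*\ge1/A$, which completes the proof. ∎

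### 5.3 Smooth Norms

Theorem 5.5 quantifies over all $N$, so it gives no decision procedure. Our main theorem shows that under a smooth norm one iteration suffices, and that only its mean matters.

A norm is *smooth* if it is differentiable away from $0$. Its gradient $J$ is then continuous there, because the norm is convex, and is invariant under positive scaling. Consequently, for each fixed $K$,
$$\|v+h\|=\|v\|+J(v)\cdot h+o(1)\quad\text{as }\|v\|\to\infty,\text{ uniformly for }\|h\|\le K.\tag{2}$$
Define
$$\kappa=\liminf_{D(x)\to\infty}\big(D(x)-D(\bar F(x))\big).$$

**Theorem 5.6.** Under a smooth norm, a loop satisfying (B1) and (B2) is sensitive over $U$ if and only if it is trap-free and $\kappa>0$. In that case $A^*=1/\kappa$.

*Proof.* If $D$ is bounded on $G$, this is Theorem 5.5. Assume it is not.

*Sufficiency.* Let $e'$ be a nearest point to $\bar F(x)$ in the closure of $E$. Apply (2) with $v=\bar F(x)-e'$ and the mean-zero vector $h=F(x,\omega)-\bar F(x)$. This gives
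$$\mathbb ED(F(x,\omega))\le\mathbb E\|v+h\|=D(\bar F(x))+o(1).$$
So $\varepsilon_1\ge\kappa$. Theorem 5.5 gives sensitivity and $A^*\le1/\kappa$.

*Necessity.* Let (c) hold with $A>0$. We show that $\kappa\ge1/A$. Fix $\rho>c+d$, take $M$ from Lemma 5.4 for $R=\rho+c$, and put $K=\rho+c+dM$.

Let $x\in G$ with $D(x)\ge\rho$. Let $e$ and $y$ be as in Lemma 5.1, and put $j=J(x-e)$. Below, $o(1)$ refers to $D(x)\to\infty$ with $\rho$ fixed, uniformly over all $z$ with $\|z-e\|\le K$. By (2),
$$\|x-z\|=D(x)-j\cdot(z-e)+o(1).\tag{3}$$
We have $D(x)\le\|x-z\|+D(z)$ and $\|x-y\|\le D(x)-\rho+c$. So (3) yields
$$j\cdot(z-e)\le D(z)+o(1),\qquad j\cdot(y-e)\ge\rho-c-o(1).\tag{4}$$
If also $z\in G$, then (2) gives
$$\|\bar F(x)-\bar F(z)\|=D(x)-j\cdot(z-e)+j\cdot(b(x)-b(z))+o(1).$$
The left side is at most $\|x-z\|$. Comparing with (3), we obtain the key inequality
$$j\cdot b(x)\le j\cdot b(z)+o(1).\tag{5}$$

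Now follow the run $Y_n$ from $y$ until $\tau=\min(T',M)$. It stays within distance $K$ of $e$. Summing (5) along this run and then using (4),
$$
\begin{aligned}
(j\cdot b(x))\,\mathbb E\tau&\le\mathbb E\sum_{n<\tau}j\cdot b(Y_n)+o(1)=\mathbb E[\,j\cdot(Y_\tau-y)\,]+o(1)\\
&\le\mathbb ED(Y_\tau)-\rho+c+o(1)\le-(\rho-c-d)+o(1).
\end{aligned}
$$
Here $1\le\mathbb E\tau\le A(\rho+c)+B$. Finally, by (2),
$$D(\bar F(x))\le\|x-e+b(x)\|=D(x)+j\cdot b(x)+o(1).$$
Hence
$$\kappa\ge\frac{\rho-c-d}{A(\rho+c)+B}.$$
Letting $\rho\to\infty$ gives $\kappa\ge1/A$. Proposition 5.2 supplies trap-freeness and $A^*\ge1/\kappa$. ∎

Thus every loop that is sensitive over $U$ and satisfies (B1) and (B2) under a smooth norm has the same RSM away from the exit set, namely $D$.

## 6 An Automated Approach through Quantifier Elimination

Call a loop *semialgebraic* if $G$, $\Omega$, $F$ and $\bar F$ are given by first-order formulas over the ordered field of reals with rational coefficients. A formula for $\bar F$ can be computed from $F$ when $\Omega$ is finite with rational probabilities. The same holds when the sampled values enter polynomially and have known rational moments.

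**Theorem 6.1.** Fix a rational $p$ with $1<p<\infty$. There is an algorithm that takes a trap-free semialgebraic loop satisfying (B1) and (B2) under $\ell_p$, in either setting, and decides whether it is sensitive. If it is, then $A^*$ is algebraic and the algorithm computes it. Under (B4), the algorithm also decides linear-sensitivity over $G$.

*Proof.* The $\ell_p$ norm is smooth and first-order definable. So $E$ and $D$ are definable, and so is
$$\mathcal E=\big\{\varepsilon>0:\ \exists R\ \forall x\in G\ \big(D(x)>R\Rightarrow D(\bar F(x))\le D(x)-\varepsilon\big)\big\}.$$
This set is nonempty exactly when $\kappa>0$, and then $\kappa=\sup\mathcal E$. Quantifier elimination [18] computes $\mathcal E$, whose supremum is algebraic or infinite. Apply Theorem 5.6 and Corollary 5.3. ∎

The algorithm needs no template and no prior proof of termination. The next proposition gives two classes for which it needs no promise about traps either.

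**Proposition 6.2.** The loop is trap-free in each of the following cases.

1. *Constant increments.* The body is $x:=x+r$ for a bounded random vector $r$, the guard is a conjunction of linear inequalities, and $E=\mathrm{Out}$.
2. *Two-sided noise.* There are $\delta,q>0$ with $\mathbb P(u\cdot(F(x,\omega)-x)\ge\delta)\ge q$ for all $x\in G$ and all Euclidean unit vectors $u$. In addition, every point of $E$ lies within a fixed distance of a Euclidean ball of radius $d_2^2/\delta$ disjoint from $G$, where $d_2$ bounds the Euclidean length of an update. The ball condition always holds if $G$ is convex.

*Proof.* (1) If $D(x)\le R$, some point of $\mathrm{Out}$ within distance $R+1$ of $x$ violates a constraint. The slack of that constraint at $x$ is $O(R+1)$. Some increment in the support reduces the slack, so each step reduces it by a fixed amount with a fixed probability. There are finitely many constraints, so these constants are uniform. Boundedly many such steps end the loop.

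(2) If $D(x)\le R$, such a ball has its centre $o$ at bounded distance from $x$. From any $z\in G$, with probability at least $q$ the squared Euclidean distance to $o$ falls by at least $2\delta\|z-o\|_2-d_2^2\ge d_2^2$. Boundedly many such steps end the loop. If $G$ is convex, each point outside $G$ lies on the boundary of an open half-space disjoint from $G$. ∎

*Remark 3 (Conditional branches).* In the Euclidean norm, Theorem 5.6 and the decision procedure for sensitivity also cover some discontinuous bodies. Replace (B1) by the assumption that the increment $\Delta(x,\omega)=F(x,\omega)-x$ takes finitely many values and satisfies
$$(\Delta(x,\omega)-\Delta(y,\omega))\cdot(x-y)\le0.$$
Subgradient steps on hinge losses have this form.

The proofs used (B1) only for (5) and to keep coupled runs close. For (5), average the displayed inequality at $x$ and $z$ and divide by $D(x)$. For closeness, use the perceptron cycling theorem [4]: for each finite set of vectors there is $C$ such that every sequence $u_{n+1}=u_n+w_n$, with $w_n$ in the set and $w_n\cdot u_n\le0$, satisfies $\|u_n\|\le\|u_0\|+C$. Applied to $u_n=X_n-Y_n$, this changes only the additive constants in (1).

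## 7 Undecidability and Approximation

Call a loop *piecewise affine* if its guard is a Boolean combination of linear inequalities, $\Omega$ is finite, each $F(\cdot,\omega)$ is piecewise affine, and all data are rational.

### 7.1 Undecidability

We use the emptiness problem for probabilistic automata [5, 17] in the following form. The input consists of rational row-stochastic $m\times m$ matrices $W_1,\dots,W_r$, a rational probability vector $\pi$, and a rational $\varphi\in[-1,1]^m$. It is undecidable whether some product $W$ of these matrices, possibly empty, satisfies $\pi\cdot W\varphi<0$. Here $\varphi$ is the cut-point minus the indicator vector of the accepting states. Call such a product a *witness*.

**Theorem 7.1.** In the guard setting, sensitivity over $G$ and sensitivity over $U$ are undecidable for each of these classes of loops with bounded update and conjunctive linear guards:

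1. trap-free piecewise-affine loops that are non-expansive under $\ell_1$;
2. trap-free piecewise-affine loops that are non-expansive under $\ell_\infty$;
3. affine loops with probabilistic branches that are non-expansive under every $\ell_p$, $1\le p\le\infty$.

*Proof.* (1) Use variables $y\in\mathbb R^m$, $z$ and $s$, with guard $\|y\|_\infty\le1\wedge z\ge0\wedge s\ge0$. Each iteration performs $s:=s-1$ and one of the following $r+3$ commands, chosen uniformly:

- *letter $i$:* $\ y:=W_iy/m$;
- *test:* $\ (y,z):=(\varphi,\ z+\min(0,\pi\cdot y))$;
- *shifts:* $\ z:=z+1$, or $z:=z-1$.

Every command preserves $\|y\|_\infty\le1$, has bounded update, and is non-expansive under $\ell_1$. On $G$ we have
$$\min(z,s)\le D\le\min(z,s)+2.$$
Repeated downward shifts show that the loop is trap-free.

Suppose there is a witness of length $n$. With a fixed positive probability, a block of $n+2$ commands consists of a test, the letters of the witness, and another test. The second test lowers $z$ by a fixed amount. Tests never raise $z$, and the shifts have mean zero. So $z$ falls by a fixed amount per block in expectation, and the RSM bound gives $t=O(z+1)$. Also $T\le s+1$. Thus condition (c) of Proposition 5.2 holds.

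Suppose there is no witness. From the state $(\varphi,0,s)$, no test ever changes $z$. So $z$ is a lazy symmetric random walk, whose hitting time $H$ of $-1$ has infinite mean. Then $t(\varphi,0,s)=\mathbb E\min(H,\lfloor s\rfloor+1)$ tends to infinity with $s$, while $D$ stays bounded. Thus (c) fails.

(2) In the same loop, replace $y$ by the variables $x=y+z\mathbf 1$. A letter becomes
$$x:=\tfrac1mW_ix+(1-\tfrac1m)\,z\mathbf 1.$$
The test becomes $z:=\min(z,\pi\cdot x)$ followed by $x:=\varphi+z\mathbf 1$, and the shifts become translations. All these maps are non-expansive under $\ell_\infty$. An invertible linear change of variables preserves bounded update, trap-freeness and sensitivity.

(3) Use variables $y,u,s$, with guard
$$\|y\|_\infty\le1\ \wedge\ \pi\cdot y\ge0\ \wedge\ 0\le u\le1\ \wedge\ s\ge0.$$
Each iteration performs $s:=s-1$ and $u:=-u$. It then executes one of the letters or $y:=\varphi$, chosen uniformly. The body is non-expansive because $\|W_iy/m\|_p\le\|y\|_\infty\le\|y\|_p$.

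If a witness exists, then $y:=\varphi$ followed by its letters ends the loop. So $t$ is bounded and (c) holds. Otherwise both $(\varphi,0,s)$ and $(\varphi,1,s)$ satisfy the guard. They are at distance $1$ and have running times $\lfloor s\rfloor+1$ and $1$, so the loop is not sensitive over $G$. ∎

All these loops terminate surely, and $s$ is a counter. The theorem therefore also holds for the definition of [20] exactly as stated there.

### 7.2 Approximating the Optimal Coefficient

Under the max norm, the only obstacle for trap-free piecewise-affine loops is testing whether one computable number is zero.

**Theorem 7.2.** Let a piecewise-affine loop satisfy (B1) and (B2) under the max norm, and put $\alpha=4^{-k}/2$. One can decide whether $\varepsilon^*=\infty$. If it is finite, each $\varepsilon_N$ is a computable rational, and one can compute $C$ with
$$\varepsilon_N\le\varepsilon^*\le\varepsilon_N+CN^{-\alpha}\qquad(N\ge1).$$
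Hence $A^*$ is computable to any precision when the loop is sensitive over $U$. Sensitivity of trap-free loops is decided by an algorithm that halts whenever $\varepsilon^*\ne0$.

The main step shows that expected trajectories are almost invariant under scaling of space and time.

**Lemma 7.3.** Let finitely many rational piecewise-affine maps satisfy (B1) and (B2) on all of $\mathbb R^k$ under the max norm. Let $S_n(x)$ be the expected result of applying $n$ of them to $x$, chosen independently from a fixed distribution. One can compute $C$ such that, for all $x$ and all integers $n,\lambda\ge1$,
$$\big\|\tfrac1\lambda S_{\lambda n}(\lambda x)-S_n(x)\big\|\le Cn^{1-\alpha}.$$

In particular, $S_n(0)/n$ converges, with error at most $Cn^{-\alpha}$.

*Proof sketch.* The increments depend only on truncated values of finitely many linear forms, and we induct on the rank of these forms. Far from their common kernel, a short run sees a system of smaller rank. A trajectory from the kernel either stays near it or makes one long excursion. In each case it has an approximately constant velocity on all larger time scales. Appendix A proves Lemma 7.3 and Theorem 7.2 in full.

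## 8 Case Studies

### 8.1 Loops with Constant Increments

Eighteen of the twenty benchmarks of [20] fall under Proposition 6.2(1). For this class, linear programming gives a complete test.

Let $G=\{x:a_i\cdot x\ge\beta_i\text{ for all }i\}$ and $\mu=\mathbb Er$. Let $I$ index the constraints violated by some point of $\mathrm{Out}$. Put
$$\Gamma=\{v:a_i\cdot v\ge0\text{ for all }i\},\qquad\Gamma_i=\{v\in\Gamma:a_i\cdot v=0\}.$$

**Proposition 8.1.** Such a loop is sensitive over $G$ if and only if one of the following holds:

- $\Gamma_i=\Gamma$ for some $i\in I$;
- for every $i\in I$ there is $j$ with $\Gamma_i\subseteq\Gamma_j$ and $a_j\cdot\mu<0$.

Given the constraints, $\mu$ and the minima of $a_i\cdot r$ as rationals, this is decidable in polynomial time.

*Proof.* A polyhedron is the sum of a polytope and its recession cone. So $G$ is at finite Hausdorff distance from $\Gamma$, and $\mathrm{Out}$ is at finite Hausdorff distance from $\bigcup_{i\in I}\Gamma_i$.

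In the first case $D$ is bounded on $G$, and Theorem 5.5 applies. In the second, the RSM bound for the slack of constraint $j$ gives $t(x)=O(\operatorname{dist}(x,\Gamma_i)+1)$ for each $i\in I$. So (c) holds.

Suppose both fail, and let $i\in I$ have no suitable $j$. Take $x_0\in G$, and take $u$ and $v$ in the relative interiors of $\Gamma$ and $\Gamma_i$. The state $x=x_0+\rho u+sv$ has $D(x)=O(\rho+1)$, uniformly in $s\ge0$.

For large $s$, constraints with $a_j\cdot v>0$ cannot be violated within $\rho^2$ steps. Every other $j\in I$ has $\Gamma_i\subseteq\Gamma_j$, and so $a_j\cdot\mu\ge0$. Its slack is at least $\rho\,a_j\cdot u$, where $a_j\cdot u>0$ because $\Gamma_j\ne\Gamma$. Kolmogorov's maximal inequality now shows that $t(x)$ is at least a positive constant times $\rho^2$ for large $\rho$. So (c) fails.

Membership in $I$ and each inclusion of cones is tested by a linear program. ∎

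### 8.2 Stochastic Gradient Descent

As in [20, Section 9.1], let $f$ be the average of finitely many convex Lipschitz functions $f_i$ with $\beta$-Lipschitz gradients. With $i$ sampled uniformly, consider
$$\textbf{while } f(x)\ge\zeta\ \textbf{do}\ x:=x-\gamma\nabla f_i(x)\ \textbf{od},$$
where $\inf f<\zeta<\sup f$ and $0<\gamma\le2/\beta$. The body satisfies (B1) in the Euclidean norm [12], and it satisfies (B2). We use the global setting and do not assume that the iterates are bounded.

**Proposition 8.2.** Let $h=\liminf_{D(x)\to\infty}(f(x)-\zeta)/D(x)$. The loop is sensitive over $\mathbb R^k$ if and only if it is trap-free and $h>0$. In that case $A^*=1/(\gamma h)$.

*Proof.* The set $E$ is convex. Let $e$ be the projection of $x$ onto its closure, and put $j=(x-e)/D(x)$. Convexity of $D$ and (2) give $D(x)-D(\bar F(x))=\gamma\,j\cdot\nabla f(x)+o(1)$.

On the ray $e+sj$ we have $D=s$. The function $\psi(s)=f(e+sj)-\zeta$ is convex and nonnegative, with $\psi(0)=0$ and $\psi'=j\cdot\nabla f$. Hence
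$$(s-R)\,\psi'(R)\le\psi(s)\le s\,\psi'(s)\qquad(s\ge R>0).$$
Taking lower limits, first in $s$ and then in $R$, gives $\kappa=\gamma h$. Apply Theorem 5.6. ∎

The condition $h>0$ can fail. For $f(x,y)=\sqrt{1+x^2+y^2}-x$ and $\zeta=1$, the exit set is $y^2<2x$. At the points $(s^2,2s)$ we have $f<2$ while $D\to\infty$, so $h=0$.

## 9 Related Work

Barthe et al. [3] introduced a coupling-based logic for expected sensitivity, and Huang et al. [13] compute sensitivity bounds for bounded loops. The calculi of Aguirre et al. [1] and Avanzini et al. [2] cover unbounded loops. The latter has completeness results for almost surely terminating programs, but neither gives a decision procedure. Moosbrugger et al. [16] compute exact derivatives of moments with respect to parameters, as functions of the iteration number. Giesl et al. [11] decide termination and compute expected running times for integer random walks with a single linear inequality as guard.

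*Comparison with [20].* The program class, the hypotheses (B1), (B2) and (B4), and the argument behind (1) come from Wang et al. Their rule also applies over non-convex guards, and they give a local result for some expansive loops. The necessity theorems, the optimal coefficient and the results on decidability are new here.

*Comparison with optimal control.* For deterministic control systems in continuous time, Petrov's inward-pointing condition characterizes local Lipschitz continuity of the minimum time function [19, 21]. That theory also reduces Lipschitz continuity to a bound by the distance to the target. Theorem 5.6 is a counterpart for random discrete-time systems, with the condition imposed far from the target. Here there is no infinitesimal step to examine, and Theorem 7.1 shows that the geometry of the norm becomes decisive.

*Comparison with stability theory.* Multi-step drift criteria and induction over faces are classical for random walks in orthants [9], and they guided the proofs of Theorem 5.5 and Lemma 7.3. Stability of such walks is undecidable in general [10]. For mean-zero walks in a cone, finiteness of $t$ depends on a Dirichlet eigenvalue [8]. Our procedure avoids this question because such walks have $\kappa=0$.

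Kohlberg [14] proved that a deterministic non-expansive piecewise-affine map has an asymptotic velocity. Random versions are known for uniformly topical maps [7] and max-plus linear maps [15]. Lemma 7.3 needs bounded update but no monotonicity, and it gives an effective rate. Reductions from probabilistic automata to stability questions go back at least to Blondel and Tsitsiklis [6].

## 10 Conclusion

For trap-free non-expansive loops with bounded update, expected sensitivity including the iteration count is governed by the distance to the exit set. Under a smooth norm, one application of the mean update settles the question, which gives a decision procedure for semialgebraic loops and norms. Under the $\ell_1$ and max norms no decision procedure exists. It remains open whether sensitivity of trap-free loops is decidable in the Euclidean norm without the counter, or over a non-convex guard with exit set $\mathrm{Out}$.

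## References

1. A. Aguirre, G. Barthe, J. Hsu, B. L. Kaminski, J.-P. Katoen, C. Matheja. A pre-expectation calculus for probabilistic sensitivity. POPL 2021.
2. M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. POPL 2025.
3. G. Barthe, T. Espitau, B. Grégoire, J. Hsu, P.-Y. Strub. Proving expected sensitivity of probabilistic programs. POPL 2018.
4. H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS* 26, 1970.
5. V. D. Blondel, V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36, 2003.
6. V. D. Blondel, J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 2000.
7. T. Bousch, J. Mairesse. Finite-range topical functions and uniformly topical functions. *Dyn. Syst.* 21, 2006.
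8. D. Denisov, V. Wachtel. Random walks in cones. *Ann. Probab.* 43, 2015.
9. G. Fayolle, V. A. Malyshev, M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge University Press, 1995.
10. D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27, 2002.
11. J. Giesl, P. Giesl, M. Hark. Computing expected runtimes for constant probability programs. CADE 2019.
12. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML 2016.
13. Z. Huang, Z. Wang, S. Misailovic. PSense: automatic sensitivity analysis for probabilistic programs. ATVA 2018.
14. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
15. G. Merlet. Cycle time of stochastic max-plus linear systems. *Electron. J. Probab.* 13, 2008.
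16. M. Moosbrugger, J. Müllner, L. Kovács. Automated sensitivity analysis for probabilistic loops. iFM 2023.
17. A. Paz. *Introduction to Probabilistic Automata.* Academic Press, 1971.
18. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
19. V. M. Veliov. Lipschitz continuity of the value function in optimal control. *J. Optim. Theory Appl.* 94, 1997.
20. P. Wang, H. Fu, K. Chatterjee, Y. Deng, M. Xu. Proving expected sensitivity of probabilistic programs with randomized variable-dependent termination time. POPL 2020. arXiv:1902.04744.
21. P. R. Wolenski, Y. Zhuang. Proximal analysis and the minimal time function. *SIAM J. Control Optim.* 36, 1998.

## A Proofs for Section 7.2

### Proof of Lemma 7.3

Write the maps as $F_i$. Let $\mathcal H$ be a finite set of nonzero rational linear forms, and let $c_0>0$. Say that $x$ and $y$ *agree* if, for each $h\in\mathcal H$, the values $h(x)$ and $h(y)$ are equal, or both exceed $c_0$, or are both below $-c_0$. Say that $(\mathcal H,c_0)$ *controls* the maps if $F_i(x)-x=F_i(y)-y$ for all $i$ whenever $x$ and $y$ agree.

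Such a pair can be computed. Take an arrangement of hyperplanes $h=\theta$ on each cell of which every $F_i(x)-x$ has the form $Zx+z_0$. Put into $\mathcal H$ the forms $h$ and all nonzero rows of the matrices $Z$. Take $c_0$ larger than every $|\theta|$ and every $\|z_0\|+d$. Points that agree then lie in the same cell. By (B2), each row of that cell's matrices has absolute value below $c_0$ at these points, so it takes equal values at them.

We now prove the estimate for every family that satisfies (B1) and (B2) on $\mathbb R^k$ and is controlled by $(\mathcal H,c_0)$. We induct on the rank $\nu\le k$ of $\mathcal H$, with exponent $\alpha_\nu=4^{-\nu}/2$. The letter $C$ denotes constants computable from $\mathcal H,c_0,d,k$ alone.

If $\nu=0$, the maps are translations and the difference in the lemma is zero. Let $\nu\ge1$, and put $\beta=\alpha_{\nu-1}\le\frac12$ and $V=\bigcap_{h\in\mathcal H}\ker h$. Define
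$$\Psi^\lambda_n(x)=\tfrac1\lambda S_{\lambda n}(\lambda x),$$
so that $\Psi^1_n=S_n$. Each $\Psi^\lambda_n$ commutes with translations by $V$, and
$$\|\Psi^\lambda_n(x)-\Psi^\lambda_{n'}(y)\|\le\|x-y\|+d|n-n'|,\tag{6}$$
$$\|\Psi^\lambda_{m+n}(x)-\Psi^\lambda_n(\Psi^\lambda_m(x))\|\le C\sqrt m.\tag{7}$$
Inequality (6) follows from (B1) and (B2). For (7), let $X_i$ be the unstopped run from $x$. The martingale $S_{m-i}(X_i)$, $0\le i\le m$, has increments of norm at most $2d$. So
$$\mathbb E\|X_m-S_m(x)\|\le2d\sqrt{km}.\tag{8}$$
Now use $S_{m+n}(x)=\mathbb ES_n(X_m)$ and rescale.

Fix an integer $m\ge1$. Call $x$ *far* if $\operatorname{dist}(x,V)>C_0m$, with $C_0$ chosen in Step 1, and *near* otherwise.

**Step 1: far points.** We claim that every far $x$ satisfies
$$\|\Psi^\lambda_m(x)-S_m(x)\|\le Cm^{1-\beta}.\tag{9}$$
Choose $L$ so that $|h(u)|\le L\|u\|$ for all $h\in\mathcal H$, and so that for every $\mathcal H'\subseteq\mathcal H$,
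$$\operatorname{dist}\Big(u,\bigcap_{h\in\mathcal H'}\ker h\Big)\le L\max_{h\in\mathcal H'}|h(u)|.$$
An empty maximum is read as $0$. Put $K=2+L^2+c_0+Ld$ and $C_0=LK^{|\mathcal H|+1}$.

One of the intervals $(K^lm,K^{l+1}m]$ with $0\le l\le|\mathcal H|$ contains none of the numbers $|h(x)|$. For this $l$, let $\mathcal H'=\{h:|h(x)|\le K^lm\}$. Since $x$ is far, $\mathcal H'\ne\mathcal H$.

Choose $v$ annihilated by $\mathcal H'$ with $\|x-v\|\le LK^lm$. For $h\notin\mathcal H'$ we have $|h(x)-h(v)|\le L^2K^lm<|h(x)|$. So $h(v)$ is nonzero and has the sign of $h(x)$. In particular, $\mathcal H'$ has rank less than $\nu$.

For each $y$, the vector $F_i(y+sv)-sv$ is constant for all large $s$. Call it $F_i'(y)$. The maps $F_i'$ satisfy (B1) and (B2) and are controlled by $(\mathcal H',c_0)$.

Suppose $\|y-\lambda x\|\le d\lambda m$. Then each $h\notin\mathcal H'$ has $|h(y)|>c_0$, with the sign of $h(v)$, and so $F_i'(y)=F_i(y)$. The two families thus produce the same first $\lambda m$ steps from $\lambda x$, for every $\lambda\ge1$. The induction hypothesis for the $F_i'$ gives (9).

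**Step 2: sequences of far points.** For any $x$, define $x_0=x$ and $x_{i+1}=S_m(x_i)$. Suppose $x_0,\dots,x_{j-1}$ are far. Applying (6), (7) and (9) a total of $j$ times gives
$$\|\Psi^\lambda_{jm+n}(x)-\Psi^\lambda_n(x_j)\|\le Cj\,m^{1-\beta}\qquad(n\ge0).\tag{10}$$

**Step 3: near points.** We claim that there is a vector $w$, depending on $m$, with $\|w\|\le C$ and
$$\|S_n(0)-nw\|\le C(m^3+nm^{-\beta})\qquad(n\ge0).\tag{11}$$
Consider the sequence $(x_i)$ that starts at the near point $0$. Its steps have length at most $dm$.

*Case 1: it contains $m$ consecutive far points.* The first such stretch follows a near point, so it starts within $(C_0+d)m$ of $V$. Translating by a vector of $V$, we obtain $y$ with $\|y\|\le Cm$ such that $y_0,\dots,y_{m-1}$ are far. By (10) and (6),
$$\|S_{\lambda m^2}(0)-\lambda y_m\|\le C\lambda m^{2-\beta}\qquad(\lambda\ge1).$$
Take $w=y_m/m^2$. Rounding $n$ down to a multiple of $m^2$ gives (11).

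*Case 2: it does not.* Then every $x_i$ is within $Cm^2$ of $V$. Applying (7) $m^2$ times gives $\|S_{m^3}(0)-x_{m^2}\|\le Cm^{5/2}$. So $\|S_{m^3}(0)-v\|\le Cm^{5/2}$ for some $v\in V$. By (6), (7) and translation invariance,
$$\|S_{m^3+n}(0)-S_n(0)-v\|\le Cm^{5/2}\qquad(n\ge0).$$
Take $w=v/m^3$. Iterating gives (11), since $\beta\le\frac12$.

From (11), (6) and translation invariance, every near $y$ and every $\lambda$ satisfy
$$\|\Psi^\lambda_n(y)-y-nw\|\le C(m^3+nm^{-\beta}).\tag{12}$$

**Step 4: conclusion.** Given $x$ and $n$, take $m=\lceil n^{1/4}\rceil$. Let $j$ be the least index such that $x_j$ is near or $j=\lfloor n/m\rfloor$. Apply (10). Then apply (12) if $x_j$ is near, and otherwise apply (6) with $n-jm<m$. In both cases
$$\|\Psi^\lambda_n(x)-x_j-(n-jm)w\|\le C(m^3+nm^{-\beta})\le Cn^{1-\beta/4}.$$
The point $x_j+(n-jm)w$ does not depend on $\lambda$. Comparing $\lambda$ with $1$ completes the induction, since $\beta/4=\alpha_\nu$. ∎

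### Proof of Theorem 7.2

We first extend each $F(\cdot,\omega)$ from $G$ to $\mathbb R^k$. Define its $i$-th coordinate at $x$ to be
$$\inf_{y\in G}\big(F(y,\omega)_i+\|x-y\|\big),$$
clipped to the interval $[x_i-d,x_i+d]$, where we may take $d$ rational. This extension agrees with $F$ on $G$ and satisfies (B1) and (B2) everywhere. It is definable in linear real arithmetic, so it is a computable rational piecewise-affine map. Lemma 7.3 therefore applies.

The functions $D$ and $x\mapsto\mathbb E_xD(X_N)$ are also definable in linear real arithmetic. So we can decide whether $D$ is bounded on $G$, which is exactly the case $\varepsilon^*=\infty$. Otherwise quantifier elimination computes the rational number $\varepsilon_N$.

Both $G$ and $E$ are finite unions of polyhedra, not necessarily closed. Let $G_\infty$ and $E_\infty$ be the unions of the recession cones of the closures of their nonempty pieces. These cones are at finite, computable Hausdorff distance from $G$ and $E$. The function $D_\infty=\operatorname{dist}(\cdot,E_\infty)$ is positively homogeneous, and $|D-D_\infty|\le C$. Put
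$$e_N=\liminf_{x\in G_\infty,\ D_\infty(x)\to\infty}\big(D_\infty(x)-D_\infty(S_N(x))\big).$$
The expression in parentheses is $2$-Lipschitz in $x$. A run from $x\in G$ with $D(x)>dN$ does not stop within $N$ steps. With (8), these facts give
$$|N\varepsilon_N-e_N|\le C\sqrt N.$$

Substitute $\lambda x$ for $x$ in the definition of $e_{\lambda N}$. Homogeneity and Lemma 7.3 give $|e_{\lambda N}/\lambda-e_N|\le CN^{1-\alpha}$. Therefore
$$\varepsilon_{\lambda N}\le\varepsilon_N+CN^{-\alpha}\qquad(\lambda\ge1).$$
Splitting $\lambda N$ steps into $N$ blocks of length $\lambda$ and using the Markov property gives $\varepsilon_\lambda\le\varepsilon_{\lambda N}$. Taking the supremum over $\lambda$ yields $\varepsilon^*\le\varepsilon_N+CN^{-\alpha}$. The remaining claims follow from Theorem 5.5. ∎
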